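# Exact converse Lyapunov theorems for autonomous fixed-time stable systems with predefined upper bound for the settling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which autonomous systems admit a radially unbounded Lyapunov function that certifies a given Upper Bound of the Settling Time (*UBST*) $T_c$ through a time-invariant scalar differential inequality. For Filippov-type differential inclusions, a continuous function of this kind exists if and only if the system is fixed-time stable with *UBST* $T_c$ and solutions spend a vanishing time near the origin and near infinity. The function can be taken smooth, for a suitable decay rate, whenever $T_c$ exceeds the least *UBST*. We also characterize the systems for which Polyakov's power-law inequality has a $C^k$ solution, $2\le k<\infty$. Finally, for autonomous systems with forward-unique solutions, we give a smooth clock-dependent Lyapunov condition that is necessary and sufficient for $T_c$ to be a *UBST*, with no regularity assumption on the settling time. Planar examples show that these statements are sharp.

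## 1. Introduction

A system is fixed-time stable when it is stable and all its solutions reach the origin before a common deadline (Polyakov, 2012). This property is used in control, estimation and optimization under time constraints; see Bingöl (2026) for a review. In these applications the deadline must be known, and it is usually obtained from a Lyapunov function.

Aldana-López et al. (2021, Theorem 3.10) proved a general test of this kind. In its time-invariant form, it states that $T_c$ is a *UBST* if a differentiable, positive definite and radially unbounded function $V$ satisfies
$$\dot V(x)\le-\frac{1}{T_c\,\Phi(V(x))}\quad(x\neq0),\qquad\text{where }\int_0^\infty\Phi(z)\,dz=1.\tag{1}$$
Related tests appear in Jiménez-Rodríguez et al. (2020) and Garg (2026). The best known instance is Polyakov's inequality
$$\dot V\le-\alpha V^p-\beta V^q,\qquad \alpha,\beta>0,\quad 0<p<1<q,\tag{2}$$
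which corresponds to $T_c=\int_0^\infty(\alpha z^p+\beta z^q)^{-1}dz$.

Less is known in the converse direction. Theorem 3.11 of Aldana-López et al. (2021) assumes unique solutions and a continuous settling time. It produces a function that is only continuous, and that is shown to be radially unbounded when the settling time tends to $T_c$ at infinity. Thus it does not recover the hypotheses of the direct theorem. Bhat and Bernstein (2000) had shown that converse theorems for power-law inequalities yield, in general, only continuous functions.

Among the other converse results, Lopez-Ramirez et al. (2019) characterize fixed-time stability of continuous autonomous systems, and introduce complete fixed-time stability to obtain a converse for their constructive conditions. Efimov and Polyakov (2024) give conditions for converse theorems in the presence of inputs. Jagt and Peet (2026) characterize exact decay rates, relative to a prescribed measure of the state, for well-posed differential equations. The smooth converse theorems of Clarke et al. (1998) and Teel and Praly (2000) cover inclusions, but do not certify a settling time. To our knowledge, the three characterizations below are new.

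**Contributions:**

1. We give a necessary and sufficient condition for an autonomous differential inclusion to admit a continuous, positive definite, radially unbounded solution of (1), with no loss in $T_c$ (Theorem 3.6). Neither uniqueness of solutions nor continuity of the settling time away from the origin is needed. When $T_c$ exceeds the least *UBST*, we obtain $V\in C^\infty(\mathbb R^n)$ for a suitable $\Phi$.
2. We characterize the inclusions for which (2) has a $C^2$ solution for some parameters. These inclusions then have $C^k$ solutions for every finite $k$, with $p$ close to $1$, certifying any bound above the least *UBST* (Theorem 3.7).
3. We weaken (1) to a condition that is necessary and sufficient for $T_c$ to be a *UBST* of an autonomous system with forward-unique solutions. It uses a single $C^\infty$ function, even at the least *UBST* and even when the settling time is discontinuous (Theorem 3.8).

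The singular time-varying gains also considered by Aldana-López et al. (2021) are not treated here.

**Notation:** $|x|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $X=\mathbb R^n\setminus\{0\}$. Smooth means $C^\infty$. We set $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. We fix a smooth probability density $\rho$ supported in $\frac12\mathbb B$ and write $\rho_\delta(z)=\delta^{-n}\rho(z/\delta)$. The letters $C,C_i$ denote positive constants that may change from line to line.

## 2. Preliminaries

Consider the system
$$\dot x\in F(x),\qquad x\in\mathbb R^n,\qquad 0\in F(0),\tag{3}$$
where $F$ is upper semicontinuous with nonempty, compact, convex values. This covers continuous vector fields and Filippov systems. Solutions are locally absolutely continuous, and a point counts as a solution of duration zero. For a $C^1$ function $U$, we write $\dot U(x)=\max_{v\in F(x)}\nabla U(x)\cdot v$.

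We call (3) *asymptotically stable* if the origin is Lyapunov stable and every maximal solution is defined on $[0,\infty)$ and tends to the origin.

**Definition 2.1** (Residence and settling times). For $E\subset\mathbb R^n$, the *residence time* $\theta(E)$ is the supremum of the durations $\tau$ of solutions $x:[0,\tau]\to E$. The *settling time* $T(x_0)$ is the same supremum over solutions in $X$ that start at $x_0$, with $T(0)=0$. We put $T^*=\sup T=\theta(X)$. The system is *fixed-time stable* if it is asymptotically stable and $T^*<\infty$. In that case $T^*$ is its least *UBST*.

**Definition 2.2** (Certificate). A continuous function $\Phi:(0,\infty)\to(0,\infty)$ with integral one is *admissible*. For $T_c>0$, we set $G(z)=T_c\int_0^z\Phi$. A *$(\Phi,T_c)$-certificate* is a continuous, positive definite, radially unbounded function $V$ that satisfies (1) along every solution in $X$, the derivative being the upper right Dini derivative.

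The two conditions that govern the existence of certificates are
$$\lim_{r\to0}\theta(\{0<|x|\le r\})=0,\tag{R$_0$}$$
$$\lim_{r\to\infty}\theta(\{|x|\ge r\})=0.\tag{R$_\infty$}$$
For a stable system, (R$_0$) is equivalent to continuity of $T$ at the origin.

### 2.1. Perturbed solutions

For $\delta\ge0$, a *$\delta$-solution* is a solution of $\dot x\in F_\delta(x):=\operatorname{co}F(x+\delta\mathbb B)$. It models measurement noise of size $\delta$. The map $F_\delta$ satisfies the same assumptions as $F$. We use two classical results.

**(F1)** (Filippov, 1988, §7). Solutions exist locally from every point and can be continued while they remain bounded. Let $x_i:[0,\tau_i]\to\mathbb R^n$ be uniformly bounded $\delta_i$-solutions, with $0\le\delta_i\to0$ and $\tau_i\to\tau<\infty$. After extending each $x_i$ by its final value, a subsequence converges uniformly, and its limit is a solution on $[0,\tau]$.

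**(F2)** (Clarke et al., 1998). If (3) is asymptotically stable, there is a smooth, positive definite, radially unbounded function $L$ with $\dot L<0$ on $X$.

The letter $L$ always denotes such a function.

## 3. Main Results

### 3.1. Timers and their construction

**Definition 3.1** (Timer). A *timer of height $m$* is a continuous function $W:\mathbb R^n\to[0,m]$ such that $W(0)=0$, $W(x)\to m$ as $|x|\to\infty$, and
$$W(x(\tau))+\tau\le W(x(0))\tag{4}$$
for every solution $x:[0,\tau]\to X$. It is *regular* on an open set $\Omega\subset X$ if it is smooth on $\Omega$ and $\dot W\le-1$ there.

**Lemma 3.2.** *A timer of height $m$ satisfies $0<W<m$ on $X$. The map $V\mapsto G\circ V$ is a bijection from the $(\Phi,T_c)$-certificates onto the timers of height $T_c$.*

*Proof.* By (F1) for $F$ and $-F$, each point of $X$ is both the initial point and the final point of solutions in $X$ of positive duration. Hence (4) gives the first claim.

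The function $G$ is a homeomorphism of $[0,\infty)$ onto $[0,T_c)$, with positive continuous derivative on $(0,\infty)$. Thus (1) says that the Dini derivative of $G\circ V$ along solutions in $X$ is at most $-1$. For continuous functions, this is equivalent to (4). ∎

The next lemma inserts a smooth decreasing function between two given bounds. It is a form of the duality between trajectories and smooth subsolutions (Vinter, 1993). The proof enlarges the dynamics and then mollifies, an idea found in Clarke et al. (1998) and Krylov (2000).

**Lemma 3.3.** *Let $K$ be compact, and let $u,w:K\to\mathbb R$ be continuous functions such that*
$$u(x(\tau))+\tau\le w(x(0))\tag{5}$$
*for every solution $x:[0,\tau]\to K$. For every $\varepsilon>0$, there is a smooth $U:\mathbb R^n\to\mathbb R$ with $u\le U\le w+\varepsilon$ and $\dot U\le-1$ on $K$.*

*Proof.* Extend $u$ and $w$ continuously to $\mathbb R^n$, and put $K_\delta=K+\delta\mathbb B$. By (5), $\theta(K)<\infty$. By (F1), for small $\delta$ no $\delta$-solution stays in $K_\delta$ for a time $\theta(K)+1$.

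It follows that, for small $\delta$, every $\delta$-solution $\xi:[0,\tau]\to K_\delta$ satisfies
$$u(\xi(\tau))+\tau\le w(\xi(0))+\varepsilon/3.$$
Otherwise, (F1) would produce a solution in $K$ that violates (5). Fix such a $\delta>0$, small enough that $u$ and $w$ vary by at most $\varepsilon/3$ on each ball $x+\delta\mathbb B$ with $x\in K$.

For $x\in K_\delta$, let $y(x)$ be the supremum of $u(\xi(\tau))+\tau$ over the $\delta$-solutions in $K_\delta$ that start at $x$. Set $y=0$ elsewhere. On $K_\delta$ we have $u\le y\le w+\varepsilon/3$, and $y$ is upper semicontinuous there by (F1) applied to $F_\delta$. Concatenation shows that $y$ satisfies (4) along $\delta$-solutions in $K_\delta$. By Lemma A.1, $U=y*\rho_\delta+\varepsilon/3$ has the required properties. ∎

**Lemma 3.4.** *Let (3) be asymptotically stable, let $0<a<b$ and $m,\varepsilon>0$, and put $K=\{a/2\le L\le2b\}$. Let $U$ be smooth, with $0\le U\le m$ and $\dot U\le-1$ on $K$. Then there is a smooth $Z:\mathbb R^n\to[0,m+2\varepsilon]$ such that:*

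1. *$\dot Z\le0$ everywhere, and $\dot Z\le-1$ on $\{a\le L\le b\}$;*
2. *$Z=0$ on $\{L\le a/2\}$, and $Z=m+2\varepsilon$ on $\{L\ge2b\}$;*
3. *$Z\le U+\varepsilon$ on $K\cap\{L\le b\}$, and $Z\ge U+\varepsilon$ on $K\cap\{L\ge a\}$.*

*Proof.* Choose a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,-2\varepsilon]$, $\sigma(s)=s+\varepsilon$ on $[0,m]$, and $\sigma=m+2\varepsilon$ on $[m+2\varepsilon,\infty)$. Choose a smooth nondecreasing function $h$ with $h=0$ on $[a,b]$, $h(a/2)<-m-2\varepsilon$ and $h(2b)>m+2\varepsilon$.

On $K$, put $Z=\sigma(U+h(L))$. This function equals $0$ near $\{L=a/2\}$ and $m+2\varepsilon$ near $\{L=2b\}$, so it extends smoothly by these constants. On $K$ we have $\dot Z\le-\sigma'(U+h(L))$, which gives item 1. Item 3 follows from the sign of $h$. ∎

The conditions (R$_0$) and (R$_\infty$) allow us to add infinitely many of these functions at an arbitrarily small cost.

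**Lemma 3.5.** *Let (3) be asymptotically stable and satisfy (R$_0$) and (R$_\infty$). Let $u,w:\mathbb R^n\to[0,T_c]$ be continuous, with $u(0)=0$ and $w(x)\to T_c$ as $|x|\to\infty$. Suppose that (5) holds for all solutions in $X$. For every $\eta>0$, there is a timer $W$, regular on $X$, with height in $[T_c,T_c+\eta]$ and with $u-\eta\le W\le w+\eta$.*

*Proof.* Put $\varepsilon=\eta/5$ and $\varepsilon_j=2^{-|j|}\varepsilon/8$. By (R$_0$) and (R$_\infty$), we can choose an increasing sequence of positive levels $(a_j)_{j\in\mathbb Z}$, with limits $0$ and $\infty$, such that:

- $u\le\varepsilon$ on $\{L\le a_0\}$, and $w\ge T_c-\varepsilon$ on $\{L\ge a_1\}$;
- the sets $K_j=\{a_j/2\le L\le2a_{j+1}\}$ satisfy $\theta(K_j)\le\varepsilon_j$ for all $j\ne0$.

For $j\ne0$, apply Lemma 3.3 on $K_j$ to the constants $0$ and $\varepsilon_j$, and then Lemma 3.4 with $m=2\varepsilon_j$, both with error $\varepsilon_j$. This gives a function $Z_j$ with maximum $4\varepsilon_j$. These maxima add up to $\varepsilon$.

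For $j=0$, apply Lemma 3.3 on $K_0$ to $u$ and $w$, and then Lemma 3.4 with $m=T_c+\varepsilon$, both with error $\varepsilon$. The resulting function $Z_0$ has maximum $T_c+3\varepsilon$. It satisfies $Z_0\ge u$ on $\{L\ge a_0\}$ and $Z_0\le w+2\varepsilon$ on $\{L\le a_1\}$. By the choice of $a_0$ and $a_1$, we have $u-\varepsilon\le Z_0\le w+4\varepsilon$ everywhere.

The series $W=\sum_jZ_j$ converges uniformly. Near each point of $X$, all but finitely many of its terms are constant, so $W$ is smooth on $X$. The sets $\{a_j\le L\le a_{j+1}\}$ cover $X$, so $\dot W\le-1$ there. Hence $W$ is a timer of height $T_c+4\varepsilon$, and $u-\varepsilon\le W\le w+5\varepsilon$. ∎

### 3.2. Exact converse theorem for a predefined *UBST*

Given $T_c$, let $E_\eta$ be the set of points visited by solutions in $X$ of duration at least $T_c-\eta$, and put
$$\mathcal A=\bigcap_{\eta>0}\overline{E_\eta}.$$
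This closed set is empty if $T_c>T^*$. It plays the role of the Aubry set in the theory of critical subsolutions (Fathi & Siconolfi, 2004).

**Theorem 3.6** (Exact converse). *Let $\Phi$ be admissible and $T_c>0$. System (3) has a $(\Phi,T_c)$-certificate if and only if it is asymptotically stable, $T^*\le T_c$, and (R$_0$) and (R$_\infty$) hold. In that case:*

1. *the certificate $V$ can be chosen so that $G\circ V$ is regular on $X\setminus\mathcal A$;*
2. *if $T_c>T^*$, there are an admissible $\tilde\Phi$ with $\tilde\Phi(0^+)=\infty$ and a $(\tilde\Phi,T_c)$-certificate in $C^\infty(\mathbb R^n)$ that satisfies (1), with $\tilde\Phi$, pointwise on $X$.*

*Proof.* Suppose that $V$ is a certificate, and put $W=G\circ V$. Since $V$ does not increase along solutions, the origin is stable and all solutions are bounded. By (4), $\theta(E)\le\sup_EW-\inf_EW$ for every nonempty $E\subset X$. This gives $T^*\le T_c$, and hence asymptotic stability, as well as (R$_0$) and (R$_\infty$).

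We prove the converse in three steps.

*Step 1: a timer of height exactly $T_c$.* We iterate as in the proof of the Katětov–Tong insertion theorem. Let $\eta_i=2^{-i}$. Since $T^*\le T_c$, Lemma 3.5 applies to $u=0$ and $w=T_c$. It gives a timer $W_1$ with height in $[T_c,T_c+\eta_1]$.

Given a timer $W_i$ with height in $[T_c,T_c+\eta_i]$, set
$$u=\max\{0,W_i-\eta_i\},\qquad w=\min\{T_c,W_i\}.$$
These functions take values in $[0,T_c]$, with $u(0)=0$ and $w\to T_c$ at infinity. Every solution $x:[0,\tau]\to X$ satisfies $\tau\le T_c$ and $\tau\le W_i(x(0))$, and also
$$W_i(x(\tau))-\eta_i+\tau\le W_i(x(0))-\eta_i\le w(x(0)).$$
Thus (5) holds. Lemma 3.5 gives a timer $W_{i+1}$ with height in $[T_c,T_c+\eta_{i+1}]$ and $|W_{i+1}-W_i|\le2\eta_i$. The sequence $(W_i)$ converges uniformly, and its limit is a timer of height $T_c$. By Lemma 3.2, a certificate exists.

*Step 2: regularity outside $\mathcal A$.* With the convention $\operatorname{dist}(x,\emptyset)=\infty$, define
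$$\lambda(x)=\frac1{T_c}\sum_{j\ge1}4^{-j}\min\{1,\operatorname{dist}(x,E_{2^{-j}})\}.$$
This function is bounded and continuous, and vanishes exactly on $\mathcal A$. Along a solution in $X$ of duration $\tau\le T_c$, the $j$th term vanishes unless $2^{-j}<T_c-\tau$. Therefore
$$\int_0^\tau\big(1+\lambda(x(t))\big)\,dt\le\tau+(T_c-\tau)\sum_{j\ge1}2^{-j}=T_c.$$

The solutions of $\tilde F=F/(1+\lambda)$ are those of $F$, reparametrized by this integral. Hence $\tilde F$ satisfies the hypotheses of Step 1 and has a timer $W$ of height $T_c$. This $W$ is also a timer for $F$.

The function
$$e=\min\Big\{\frac{\lambda}{1+\lambda},\ \frac W2,\ \frac{T_c-W}2\Big\}$$
is continuous on $\mathbb R^n$, is positive exactly on $\Omega=X\setminus\mathcal A$, and tends to zero at infinity. Apply Lemma A.2 to $\tilde F$, $W$ and $e$ on $\Omega$, and extend the resulting function $\tilde W$ by $W$ outside $\Omega$. Then $\tilde W:\mathbb R^n\to[0,T_c]$ is continuous, vanishes at $0$ and tends to $T_c$ at infinity. On $\Omega$, its derivative along $F$ is at most $(1+\lambda)(-1+e)\le-1$.

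This proves (4) for $\tilde W$ along solutions that avoid $\mathcal A$. If a solution $x:[0,\tau]\to X$ meets $\mathcal A$, let $t_1$ and $t_2$ be its first and last times in $\mathcal A$. The derivative bound applies on $[0,t_1)$ and on $(t_2,\tau]$. On $[t_1,t_2]$, use (4) for $W$, which agrees with $\tilde W$ at $x(t_1)$ and $x(t_2)$. Thus $\tilde W$ is a timer, and item 1 follows.

*Step 3: smoothness at the origin.* If $T_c>T^*$, Step 2 gives a timer $W$ of height $T_c$ that is regular on $X$. We flatten it at the origin, as in Lin et al. (1996). Set
$$g(s)=\frac{\chi(s-T_c/2)}{T_c-s}+\sum_{j\ge1}c_j\,\chi(s-2^{-j}T_c),\qquad 0\le s<T_c.$$
Each term composed with $W$ vanishes near the origin, and so is smooth on $\mathbb R^n$. Choose $c_j>0$ so small that the $j$th term has $C^j$ norm at most $2^{-j}$ on $[0,T_c]$, and its composition with $W$ has $C^j$ norm at most $2^{-j}$ on $j\mathbb B$.

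Then $V=g\circ W$ is smooth on $\mathbb R^n$. The function $g$ is a smooth bijection onto $[0,\infty)$, with $g'(0)=0$ and $g'>0$ elsewhere. Item 2 follows with $\tilde\Phi=(g^{-1})'/T_c$. ∎

*Remark 1.* If solutions are unique and $T$ is continuous and tends to $T_c$ at infinity, as in the radially unbounded converse of Aldana-López et al. (2021), then $T$ is itself a timer. That limit need not exist even for scalar systems, since the two half-lines may be traversed in different times. Theorem 3.6 does not require it.

*Remark 2.* Let $f(x,t)$ be locally bounded in $x$, uniformly in $t$, with $f(0,t)=0$. Put $F(x)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,f(x+\delta\mathbb B,[0,\infty))$. A $C^1$ function $V(x)$ satisfies (1) pointwise for $f$ at all times if and only if it does so for $F$. The results on differentiable certificates therefore also apply to time-independent Lyapunov functions of such non-autonomous systems.

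### 3.3. Differentiable solutions of the power-law inequality

In item 2 of Theorem 3.6, the decay rate is adapted to the system. For the power law (2), differentiability at the origin depends on the following property.

**(N)** There are $\gamma,r_0\in(0,1)$ such that, for all $\delta\in(0,r_0]$, every $\delta$-solution $x:[0,\tau]\to\{|x|\ge\delta^\gamma\}$ with $|x(0)|\le r_0$ satisfies $\tau\le|x(0)|^\gamma$.

In words, under noise of size $\delta$ the accuracy $\delta^\gamma$ is reached within the time $|x(0)|^\gamma$. Power-law accuracy of this type is familiar for homogeneous systems (Levant, 2005). Below, a *solution of (2)* is understood to be positive definite and radially unbounded.

**Theorem 3.7** (Converse for Polyakov's inequality). *The following statements about (3) are equivalent.*

- *(a) For some $\alpha,\beta,p,q$, inequality (2) has a pointwise solution $V\in C^2(\mathbb R^n)$.*
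- *(b) The system is asymptotically stable and satisfies (R$_\infty$) and (N).*
- *(c) The system is fixed-time stable, and for every integer $k\ge1$ there is $p_k\in(0,1)$ with the following property. Inequality (2) has a pointwise solution in $C^k(\mathbb R^n)\cap C^\infty(X)$ whenever $\alpha,\beta>0$, $p_k<p<1<q$ and*
$$T_c:=\int_0^\infty\frac{dz}{\alpha z^p+\beta z^q}>T^*.$$

*If $F=\{f\}$ with $f$ locally Hölder continuous, they are also equivalent to:*

- *(a′) For some $\alpha,\beta,p,q$, inequality (2) has a locally Lipschitz solution in the Dini sense.*

*Proof.* Taking $k=2$ and small $\alpha,\beta$ shows that (c) implies (a). Clearly (a) implies (a′).

*Proof of (b) from (a), or from (a′) in the Hölder case.* Theorem 3.6 gives asymptotic stability and (R$_\infty$). The set $D=\{V\le1\}$ is compact and forward invariant. Solutions from $x\in D$ have uniformly bounded speed and reach the origin within the time $V(x)^{1-p}/(\alpha(1-p))$. Hence
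$$|x|\le C\,V(x)^{1-p},\qquad x\in D.\tag{6}$$

We claim that, for some $\nu>0$ and all $\delta\le1$, every $\delta$-solution in $D\cap X$ satisfies
$$\frac{d}{dt}V(x(t))\le-\alpha V(x(t))^p+C\delta^\nu\quad\text{a.e.}\tag{7}$$
Under (a), let $x\in D$, $|x'-x|\le\delta$ and $v\in F(x')$. Since $V$ and $\nabla V$ are locally Lipschitz,
$$\nabla V(x)\cdot v\le-\alpha V(x')^p+C\delta\le-\alpha V(x)^p+C\delta^p.$$
Taking convex combinations gives (7) with $\nu=p$.

Under (a′), Lipschitz continuity of $V$ turns the Dini inequality into
$$\limsup_{h\downarrow0}\frac{V(x+hf(x))-V(x)}h\le-\alpha V(x)^p.$$
A $\delta$-solution in $D$ satisfies $|\dot x-f(x)|\le C\delta^\nu$, where $\nu$ is a Hölder exponent of $f$ on $D+\mathbb B$. Using the Lipschitz bound once more gives (7).

Choose $0<\gamma<(1-p)\min\{1,\nu/p\}$. By (6), $V^p\ge C^{-1}\delta^{\gamma p/(1-p)}$ on $D\cap\{|x|\ge\delta^\gamma\}$. For small $\delta$, the right side of (7) is therefore at most $-\frac\alpha2V^p$ on this set. If $r_0$ is small, each $\delta$-solution considered in (N) remains in $D$, and
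$$\tau\le C\,V(x(0))^{1-p}\le C|x(0)|^{1-p}\le|x(0)|^\gamma.$$

*Proof that (b) implies (c).* Letting $\delta\to0$ in (N) gives $T(x)\le|x|^\gamma$ on $r_0\mathbb B$, so (R$_0$) holds. Together with (R$_\infty$), and since $\dot L$ is bounded away from zero on compact subsets of $X$, this gives $T^*<\infty$. We now construct a timer whose derivatives grow at most polynomially at the origin.

*Step 1: one scale.* Let $M\ge1$ bound $F$ on $2\mathbb B$. Fix $r_1\in(0,r_0]$ with $r_1+Mr_1^\gamma<1$. For sufficiently small $r>0$, put
$$\delta=r^{2/\gamma^2},\qquad \ell=\delta^\gamma=r^{2/\gamma}.$$
Then $\delta\le\ell\le r^2$ and $\ell^\gamma=r^2$. The constants below do not depend on $r$.

For $\ell\le|x|\le r_1$, let $y(x)$ be the supremum of the durations of $\delta$-solutions that start at $x$ and stay in $\{|x|\ge\ell\}$. Set $y=0$ elsewhere. By (N) and the choice of $r_1$, these $\delta$-solutions remain in $\mathbb B$ and have speed at most $M$. By (F1), $y$ is upper semicontinuous on $\{\ell\le|x|\le r_1\}$. Moreover, $(|x|-\ell)/M\le y(x)\le|x|^\gamma$ on $r_1\mathbb B$.

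The function $U=y*\rho_\delta$ therefore satisfies
$$\frac{|x|-2\ell}{M}\le U(x)\le(|x|+\ell)^\gamma,\qquad|D^iU(x)|\le C_i\delta^{-i}\qquad(|x|\le r_1/2).\tag{8}$$
By concatenation and Lemma A.1, $\dot U\le-1$ for $2\ell\le|x|\le r_1/2$.

Choose a smooth function $\sigma$ with $0\le\sigma'\le1$ and $|\sigma^{(i)}|\le C_ir^{-i}$, such that
$$\sigma=0\text{ on }\Big(-\infty,\frac r{4M}\Big],\qquad\sigma'=1\text{ on }\Big[\frac r{2M},3r^\gamma\Big],\qquad\sigma'=0\text{ on }[4r^\gamma,\infty).$$
For small $r$, (8) gives:

- $U\le3r^2<r/(4M)$ for $|x|\le2\ell$;
- $r/(2M)\le U\le3r^\gamma$ for $r\le|x|\le2r$;
- $U\ge4r^\gamma$ for $5Mr^\gamma\le|x|\le r_1/2$.

Hence $Y_r=\sigma(U)$, extended by a constant outside $\frac{r_1}2\mathbb B$, is smooth. It vanishes for $|x|\le2r^{2/\gamma}$. For $|x|\ge5Mr^\gamma$ it equals its maximum, which is at most $4r^\gamma$. It satisfies $\dot Y_r\le0$ everywhere and $\dot Y_r\le-1$ for $r\le|x|\le2r$. Finally,
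$$|D^iY_r|\le C_i(r\delta)^{-i}\le C_ir^{-3i/\gamma^2}.$$

*Step 2: summing the scales.* For large $J$, let $Y=\sum_{j\ge J}Y_{2^{-j}}$. A term $Y_r$ is nonzero at $x$ only if $r<|x|^{\gamma/2}$. It fails to be locally constant at $x$ only if $r\ge(|x|/(5M))^{1/\gamma}$. Thus $Y$ is smooth on $X$, and summing geometric series gives
$$Y(x)\le C|x|^{\gamma^2/2},\qquad|D^iY(x)|\le C_i|x|^{-3i/\gamma^3}\quad(i\ge1).\tag{9}$$
Also, $\dot Y\le0$ on $X$ and $\dot Y\le-1$ for $0<|x|\le2^{-J}$. For large $|x|$, $Y$ equals its maximum, which tends to zero as $J\to\infty$.

Let $T^*<T'<T_c$. By Theorem 3.6, there is a timer $W_1$ of height $T'$ that is regular on $X$. Fix $J$ with $T'+\max Y\le T_c$. Choose a smooth function $\omega$ that vanishes near zero, with $0\le\omega'\le1$ and $\omega'(W_1(x))=1$ for $|x|\ge2^{-J}$.

Then $Y+\omega(W_1)$ is a timer of height at most $T_c$. It is regular on $X$ and equals $Y$ near the origin. Multiplying it by a constant not smaller than one gives a timer $W$ of height $T_c$, regular on $X$, that satisfies the bounds (9) near the origin.

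*Step 3: the Lyapunov function.* Let $g$ be the inverse of $G(z)=\int_0^z(\alpha\xi^p+\beta\xi^q)^{-1}d\xi$, and put $V=g\circ W$. Then $V$ is positive definite, radially unbounded and smooth on $X$, where it satisfies (2).

Put $\mu=1/(1-p)$, and suppose that $\mu>k$. Near zero, $g(s)\le Cs^\mu$. Since $g'=\alpha g^p+\beta g^q$, induction shows that $g^{(i)}$ is a linear combination of powers of $g$ with exponents at least $1-i/\mu$. Hence $|g^{(i)}(s)|\le Cs^{\mu-k}$ for $i\le k$ and small $s$. By the chain rule and (9), near the origin,
$$|D^iV(x)|\le C|x|^{\gamma^2(\mu-k)/2-3k/\gamma^3},\qquad0\le i\le k.$$
The exponent exceeds one when $p$ is close enough to $1$, depending only on $k$ and $\gamma$. Then $V\in C^k(\mathbb R^n)$, and its derivatives up to order $k$ vanish at the origin. ∎

### 3.4. A necessary and sufficient condition for a predefined *UBST*

By Theorem 3.6, inequality (1) cannot certify a fixed-time stable system that violates (R$_0$) or (R$_\infty$). The next result removes both restrictions by letting the function depend on the elapsed time $s$. The function acts as a time-varying barrier; see Maghenem and Sanfelice (2022) for converse theorems on barriers in the context of safety.

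**Theorem 3.8** (Lyapunov characterization of a predefined *UBST*). *Let $T_c>0$. Suppose that $\mathcal V:\mathbb R^n\times[0,T_c]\to[0,\infty)$ is continuous, is $C^1$ on $X\times[0,T_c]$, and satisfies the following conditions:*

1. *$\mathcal V(\cdot,0)=0$;*
2. *$\mathcal V(\cdot,T_c)$ is positive definite and radially unbounded;*
3. *for all $x\in X$, $s\in[0,T_c]$ and $v\in F(x)$,*
$$\nabla_x\mathcal V(x,s)\cdot v\le-\partial_s\mathcal V(x,s)\le0.\tag{10}$$

*Then (3) is fixed-time stable and $T^*\le T_c$.*

*Conversely, if (3) has forward-unique solutions and is fixed-time stable with $T^*\le T_c$, then such a function exists in $C^\infty(\mathbb R^n\times[0,T_c])$.*

*Proof.* By (10), $\mathcal V(\cdot,T_c)$ does not increase along solutions. Hence the origin is stable and all solutions are bounded. A solution that remained in $X$ on $[0,T_c]$ would satisfy
$$0<\mathcal V(x(T_c),T_c)\le\mathcal V(x(0),0)=0,$$
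which is impossible. This proves the first part.

For the converse, fix $a>0$. Let $T_a(x)$ be the first time at which the solution from $x$ lies in $\{L\le a\}$. By uniqueness and (F1), solutions depend continuously on their initial points. Since $L$ strictly decreases along solutions in $X$, the function $T_a$ is continuous on $\mathbb R^n$.

Speeds are bounded on $\{L\le2a\}$. Hence there is $m>0$ such that passing from the level $2a$ to the level $a$, or from the level $a$ to the origin, takes at least the time $m$. Therefore
$$T_a\le T_c-m\ \text{ on }\mathbb R^n,\qquad T_a\ge m\ \text{ on }\{L\ge2a\}.$$

On $\Omega=\{L>a\}$, the function $T_a$ satisfies (4) with equality. Apply Lemma A.2 to $T_a$, with a constant error $0<e<\min\{1,m/T_c,m/4\}$, and call the result $U$. The function $W_a=(U-2e)/(1-e)$ is smooth on $\Omega$ and satisfies
$$\dot W_a\le-1,\qquad W_a\le\frac{T_c-m}{1-e}\le T_c.$$
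Moreover, $W_a\ge m/4$ on $\{L\ge2a\}$, and $W_a<0$ on $\Omega\cap\{T_a<e\}$.

For $s\in[0,T_c]$, define $B_a(x,s)=\chi(W_a(x)+s-T_c)$ if $x\in\Omega$, and $B_a(x,s)=0$ otherwise. The open set $\{T_a<e\}$ contains the complement of $\Omega$, and $B_a$ vanishes over it. Thus $B_a$ is smooth. It satisfies (10) and vanishes at $s=0$, and $B_a(\cdot,T_c)\ge\chi(m/4)$ on $\{L\ge2a\}$.

Choose $c_j>0$ so that $c_jB_{1/j}$ has $C^j$ norm at most $2^{-j}$ on $j\mathbb B\times[0,T_c]$, and set
$$\mathcal V(x,s)=L(x)\sum_{j\ge1}c_jB_{1/j}(x,s).$$
This function is smooth and vanishes at $s=0$. It satisfies (10) because $\dot L\le0$. The function $\mathcal V(\cdot,T_c)$ is positive definite because the sets $\{L\ge2/j\}$ cover $X$. It is radially unbounded because its first term is. ∎

*Remark 3.* If a $C^1$ certificate $V$ satisfies (1) pointwise, then $\mathcal V=V\,\chi(G(V)+s-T_c)$ satisfies the conditions of Theorem 3.8. The new test therefore contains (1), and Example 4.1 shows that it covers strictly more systems.

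## 4. Examples

### 4.1. Examples with radial motion

In polar coordinates $(r,\varphi)$ on $\mathbb R^2$, consider
$$\dot\varphi=0,\qquad\dot r=-\frac1{d(r,\varphi)},\qquad d(r,\varphi)=\frac1{\sqrt r\,(1+r)}+b(r,\varphi),\tag{11}$$
where $b\ge0$ is smooth on $X$. The vector field is smooth on $X$ and has norm at most $\sqrt r(1+r)$, so it is continuous at the origin. Solutions are forward unique, and
$$T(r,\varphi)=2\arctan\sqrt r+\int_0^rb(\xi,\varphi)\,d\xi.$$

**Example 4.1** (A continuous settling time does not suffice for (1)). Take
$$b=\frac{\partial}{\partial r}\,\frac{r^2\sin^2\varphi}{1+r^2\sin^2\varphi},\qquad\text{so that}\qquad T(x)=2\arctan\sqrt{|x|}+\frac{x_2^2}{1+x_2^2}.$$
The system is fixed-time stable, $T$ is continuous, and $T^*=\pi+1$. For $0<\varphi<\pi$,
$$\theta(\{|x|\ge R\})\ge\int_R^\infty b(r,\varphi)\,dr=\frac1{1+R^2\sin^2\varphi}.$$
Letting $\varphi\to0$ shows that (R$_\infty$) fails. By Theorem 3.6, there is no certificate for any $\Phi$ and any $T_c$. In particular, (2) has no continuous radially unbounded solution. In contrast, Theorem 3.8 certifies the exact bound $\pi+1$ with a smooth function.

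Theorem 3.8 also certifies the exact bound $\pi+1$ for $b=2r\sin^2\varphi/(r^2+\sin^2\varphi)^2$, where $T$ is discontinuous at the origin.

**Example 4.2** (Differentiability can fail everywhere at the least *UBST*). For $i\in\mathbb Z$, let $\kappa_i$ be a smooth probability density with compact support in $(2^i,2^{i+1})$. Take
$$b=\sum_{j\ge1}2^{-j}\Big[\big(1+\cos(13^j\varphi)\big)\kappa_{-j}(r)+\big(1-\cos(13^j\varphi)\big)\kappa_j(r)\Big].$$
The sum is locally finite on $X$. Conditions (R$_0$) and (R$_\infty$) hold, and every ray is traversed in the total time $T^*=\pi+2$.

Let $W$ be a timer of height $T^*$. Applying (4) between $x$ and points approaching the origin gives $W\ge T$. Applying it between points tending to infinity and $x$ gives $W\le T$. Thus $W=T$.

For fixed $r>0$, the function $T(r,\cdot)$ differs by a trigonometric polynomial from Weierstrass's nowhere differentiable function $\sum_j2^{-j}\cos(13^j\varphi)$. Hence, for each $\Phi$, the unique $(\Phi,T^*)$-certificate is differentiable at no point of $X$. Neither the set $\mathcal A$ nor the strict inequality in item 2 can be removed from Theorem 3.6.

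**Example 4.3** (Uniqueness is needed in the converse part of Theorem 3.8). Modify the first system of Example 4.1 on the segment $\varphi=0$, $1\le r\le2$, by allowing $\dot r\in[-1/d,-1/(d+1)]$. The result is an inclusion of the form (3). Since $b=0$ on this ray, we still have $T^*=\pi+1$.

Suppose that $\mathcal V$ exists for $T_c=\pi+1$. For $0<\varphi<\pi$, the point $(2,\varphi)$ is reached by some solution at each time $s<T_c-T(2,\varphi)$. Thus $\mathcal V((2,\varphi),s)=0$ for those $s$. By continuity, $\mathcal V((2,0),s_0)=0$ for $s_0=T_c-2\arctan\sqrt2$.

The slowest solution that leaves $(2,0)$ at the time $s_0$ is still in $X$ at the time $T_c$. By (10), $\mathcal V$ vanishes along it. This contradicts the positive definiteness of $\mathcal V(\cdot,T_c)$.

### 4.2. An example with fast rotation

**Example 4.4** (Theorem 3.7 fails for $k=\infty$). Put $H=r\exp(\cos\varphi)$, and consider
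$$\dot H=-H^{1/2}-H^2,\qquad\dot\varphi=H^{-3/4}.$$
In Cartesian coordinates, the vector field is smooth on $X$ and is $O(r^{1/4})$ at the origin. The function $V=H^3$ is $C^2$ and satisfies $\dot V=-3V^{5/6}-3V^{4/3}$. By Theorem 3.7, $C^k$ solutions of (2) exist for every finite $k$.

Suppose that $V\in C^k(\mathbb R^2)$ solves (2) with $k\ge1/(1-p)$. By (6), its Taylor polynomial of order $k$ at the origin is nonzero. Write the lowest homogeneous part of this polynomial as $Q=H^mc(\varphi)$, where $1\le m\le k$. Since $\nabla V=\nabla Q+o(r^{m-1})$,
$$0\ge\dot V=H^{m-3/4}\big(c'(\varphi)+o(1)\big)\qquad(r\to0).$$
Hence $c'\le0$, and by periodicity $c$ is a nonzero constant. Then $|Q(x)|\ne|Q(-x)|$ for $x=(1,0)$, which is impossible for a homogeneous polynomial.

Thus every $C^k$ solution has $p>1-1/k$. For this system the thresholds $p_k$ must tend to one, and (2) has no solution in $C^\infty(\mathbb R^2)$.

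## 5. Conclusions and future work

A fixed-time stable autonomous inclusion can be certified by (1) exactly when its solutions spend a vanishing time near the origin and near infinity. For these systems, a continuous certificate attains the least *UBST*, and smooth certificates with a suitable decay rate attain every larger bound. Among them, the power-law inequality has $C^2$ solutions exactly when the noise property (N) holds. For autonomous systems with forward-unique solutions, the clock-dependent condition (10) characterizes every *UBST*.

It remains to extend these results to singular time-varying gains, and to characterize the existence of $C^1$ solutions of (2) for vector fields that are not Hölder continuous.

## Appendix A. Auxiliary smoothing results

**Lemma A.1.** *Let $y:\mathbb R^n\to\mathbb R$ be bounded and measurable, and let $x\in\mathbb R^n$ and $\delta>0$. If $y$ satisfies (4) along every $\delta$-solution in $x+\delta\mathbb B$, then the smooth function $U=y*\rho_\delta$ satisfies $\dot U(x)\le-1$.*

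*Proof.* Let $v\in F(x)$, $|z|\le\delta/2$ and $t>0$ with $t|v|\le\delta/2$. The segment $s\mapsto x-z+sv$, $0\le s\le t$, lies in $x+\delta\mathbb B$, so it is a $\delta$-solution. Hence $y(x-z+tv)\le y(x-z)-t$. Integrating against $\rho_\delta(z)$ gives $U(x+tv)\le U(x)-t$. Divide by $t$ and let $t\to0$. ∎

**Lemma A.2.** *Let $\Omega$ be open, and let $W:\Omega\to\mathbb R$ be continuous and satisfy (4) along solutions in $\Omega$. For every continuous $e:\Omega\to(0,\infty)$, there is a smooth $\tilde W:\Omega\to\mathbb R$ with $|\tilde W-W|\le e$ and $\dot{\tilde W}\le-1+e$.*

*Proof.* Take a locally finite smooth partition of unity $(\zeta_j)_{j\ge1}$ on $\Omega$, with compact supports $K_j\subset\Omega$. Let $N_j$ bound $|\nabla\zeta_j(x)\cdot v|$ for $x\in K_j$ and $v\in F(x)$. Lemma 3.3, with $u=w=W$, gives smooth functions $U_j$ such that, on $K_j$,
$$\dot U_j\le-1,\qquad|U_j-W|\le\frac{2^{-j}\min_{K_j}e}{1+N_j}.$$
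Put $\tilde W=\sum_j\zeta_jU_j$. Then $|\tilde W-W|\le e$. Since $\sum_j\nabla\zeta_j=0$, every $v\in F(x)$ satisfies
$$\nabla\tilde W\cdot v=\sum_j\zeta_j\nabla U_j\cdot v+\sum_j(U_j-W)\,\nabla\zeta_j\cdot v\le-1+e.\qquad∎$$
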